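# From Compressed Hypothesis Testing to Compressed Sensing: How Long Must a Realization Last?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed hypothesis testing looks for $k$ anomalous random variables among $n$ by linear measurements. Unlike in compressed sensing, the variables are redrawn for every measurement. We determine what this redrawing costs. Let each realization last for $L$ measurements, with the anomalous variables centered Gaussian and the others zero. For every $L=o(k)$ and $n\gg k\log k$, the best predetermined design has a sharp threshold at
$$\frac{L\,k\log k}{\int_0^\infty \min\{\log k,\ -\log \mathbb P(\mathrm{Poisson}(r)\ge L)\}\,dr}$$
measurements. This falls from order $k\log k$ to the compressed sensing value $k$, which it reaches if and only if $L/\log k\to\infty$. If the sensing matrices are instead i.i.d. over time, with the best possible distribution, the threshold is $k\log(k/L)$. For $L=1$ we also find both thresholds in noise, however slowly the signal-to-noise ratio diverges, and attain them with an efficient decoder.

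## I. Introduction

Spectrum sensing, network monitoring and random access all ask which few of many random signals are abnormal. A receiver can often observe a weighted sum of the signals as cheaply as one of them, but the signals keep fluctuating while it measures. Cho, Xu and Lai [1] formalized this as *compressed hypothesis testing*: $k$ of $n$ independent random variables are anomalous, and each measurement is a linear combination of a fresh realization. They showed that $O(k\log n/E)$ measurements suffice. Here $E$ is the least pairwise *inner* conditional Chernoff information for random sensing vectors, and the least *outer* one for predetermined sensing vectors.

As [1] stresses, the fresh realizations are what separate this problem from compressed sensing. If one realization could be measured repeatedly, and the normal variables were zero, then $k+1$ generic measurements would identify the anomalies. We ask what the redrawing costs, and how long a realization must last before the cost disappears. Pairwise exponents do not answer this for growing $k$. For variance anomalies with a polynomial variance ratio, $k\log n/E$ is at least of order $k^2$ (Example 3).

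Several measurements per realization were considered by Durgin et al. [2]. The closest result is due to Ramesh, Murthy and Tyagi [3], [4], who asked whether about $k$ measurements in total suffice when only $L<k$ are allowed per realization. For i.i.d. Gaussian matrices and $\log^2k\le L<k/2$, they found that the total is of order $(k^2/L)\log n$. Robin and Erkip [5] treat $L=1$ and bounded $k$, with on-off weights and an energy detector. We optimize over all real matrices and all decoders.

A related combinatorial model is cascaded group testing [6], where a test returns the first defective item of a list. McMorrow, Karamchandani and Jaggi [7] showed that $(1+o(1))k\log k$ random lists suffice there, and conjectured that order $k\log k$ is necessary for nonadaptive tests. By Lemma III.1, the case $L=1$ of our lower bound implies this conjecture for $n\gg k\log k$.

We make three contributions. First, we find the sharp threshold for predetermined measurements throughout $1\le L=o(k)$ (Theorem III.6). The crossover to compressed sensing occurs at $L\asymp\log k$, along an explicit curve. Second, we show that the best random time-varying measurements need $k\log(k/L)$ (Theorem III.4). Thus the advantage of predetermined measurements, which appears in [1] as an inequality between exponents, ranges from a factor $\pi^2/6$ to a factor $\log k$ in the number of measurements. Third, in the original model $L=1$ we determine both thresholds at a finite variance ratio (Theorem IV.1).

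Several ideas come from elsewhere. Reading off the strongest of widely separated contributions is the principle of tropical group testing [8]. Group testing also supplies the use of Harris's inequality to find hidden items [9], [10], and the advantage of balanced over i.i.d. designs [11]. Inequality (A.2) is of the kind known for reduced-form auctions [12], and overestimating leverage scores from a subsample appears in [13]. Lemma VI.1 adapts the perfect packing of decreasing densities [14]. The $\log\log$ term is the familiar one of noncoherent fading [15].

Section II gives the model. Section III states the noiseless thresholds, and Section IV treats a finite variance ratio. Section V works out examples. Sections VI and VII construct the optimal designs and the efficient decoder, and Section VIII concludes. The main lower bound is proved in the Appendix.

**Notations:** Logarithms are natural, $\lambda=\log k$, and $[n]=\{1,\dots,n\}$. We write $S\cup i$ and $S\setminus i$ for adding and removing one element. Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one.

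## II. Mathematical Models

The anomalous set $\mathcal K$ is a uniformly random $k$-subset of $[n]$. Time is divided into $T$ *blocks*. Given $\mathcal K$, the variables
$$X_i^t\sim\begin{cases}\mathcal N(0,\sigma^{-2}),& i\notin\mathcal K,\\ \mathcal N(0,1),& i\in\mathcal K,\end{cases}$$
are independent over $i\in[n]$ and $t\in[T]$. Up to scaling, these are the distributions of [1, Examples 4 and 6]. We allow $1<\sigma\le\infty$, and call $\sigma=\infty$ the *noiseless* case.

In block $t$ we take $L$ measurements of the same realization:
$$Y^t=A^tX^t=\sum_{i=1}^n a_i^tX_i^t\in\mathbb R^L ,$$
where $a_i^t$ is the $i$-th column of $A^t$. The total number of measurements is $m=LT$, and $L=1$ is the model of [1]. The decoder knows $k$, $\sigma$ and the matrices, and outputs a set $\hat{\mathcal K}$.

Following [1], the measurements are *random time-varying* if the $A^t$ are i.i.d. from a distribution chosen by the designer. They are *deterministic time-varying* if $A^1,\dots,A^T$ are arbitrary but predetermined. A successful ensemble of designs, with any dependence between blocks, contains a successful deterministic design.

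Throughout, we assume
$$k\to\infty,\qquad L=o(k),\qquad n/(k\log k)\to\infty .$$
The last condition excludes the range where observing all $n$ variables separately can compete.

**Definition II.1 (Threshold).** A class of measurements has threshold $m^*$ if the following hold for every fixed $\epsilon\in(0,1)$. Some design and decoder with $m\le(1+\epsilon)m^*$ have $\mathbb P(\hat{\mathcal K}=\mathcal K)\to1$. All designs and decoders with $m\le(1-\epsilon)m^*$ have $\mathbb P(\hat{\mathcal K}=\mathcal K)\to0$.

## III. Compressed Hypothesis Testing with Lasting Realizations

### A. One Block of Measurements

We first show that a block can reveal $L$ anomalies, in an order of priority chosen by the designer.

**Lemma III.1.** Let $\sigma=\infty$ and $\delta>0$. For every list $i_1,\dots,i_N$ of distinct indices there are a matrix and a decoding rule with the following property. For every $\mathcal K$, with probability at least $1-\delta$, the rule returns the first $L$ anomalous members of the list, or all of them if there are fewer.

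*Proof:* Give $i_c$ the column $M^{-c}v_c$, where $v_c=(1,c,\dots,c^{L-1})^\top$ and $M\ge2$. Set the other columns to zero. Any $L$ of the $v_c$ are linearly independent. Hence there are $\gamma,\Gamma>0$ such that each $v_c$ has norm at most $\Gamma$, and distance at least $\gamma$ from the span of any $L-1$ or fewer others. Choose $C$ so that all anomalous values satisfy $1/C\le|X_i|\le C$ with probability at least $1-\delta$.

Suppose that the first $s<L$ anomalous positions have been found, and let $W$ be the span of their vectors. If none remains, then $Y\in W$. If the next one is $c$, then
$$\gamma/C-2C\Gamma/M\le M^c\operatorname{dist}(Y,W)\le2C\Gamma .$$
For large $M$ both bounds lie in $(M^{-1/2},M^{1/2})$. So $c$ is the integer nearest to $-\log_M\operatorname{dist}(Y,W)$. ∎

For the lower bounds we need to measure what an arbitrary matrix reveals. An observation with finite $\sigma$ can be simulated from a noiseless one by scaling it and adding independent Gaussian noise. It therefore suffices to consider $\sigma=\infty$.

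We may also add $\mathcal N(0,\eta I)$ noise to each $Y^t$, provided our bounds are uniform in $\eta>0$. Indeed, the optimal success probability is a supremum over continuous randomized decoders, so it is lower semicontinuous as $\eta\downarrow0$. For random designs, apply Fatou's lemma as well. Thus, when $\mathcal K=S$, we take
$$Y^t\sim\mathcal N(0,\Sigma_t(S)),\qquad \Sigma_t(S)=\eta I+\sum_{i\in S}a_i^t(a_i^t)^\top .$$
For every $S\subseteq[n]$ and $i\in[n]$, define
$$\ell_{ti}(S)=1-\frac{\det\Sigma_t(S\setminus i)}{\det\Sigma_t(S\cup i)},\qquad h_i(S)=\prod_{t=1}^T\bigl(1-\ell_{ti}(S)\bigr),\qquad H(S)=\sum_{i\in S}h_i(S).$$
Here $\ell_{ti}$ is the leverage score of $i$ in block $t$, and $H(S)$ is a soft count of the members of $S$ hidden in every block.

**Lemma III.2.**

(a) $\ell_{ti}(S)\in[0,1)$ does not depend on whether $i\in S$, and is nonincreasing in $S$. In particular, $h_i$ and $H$ are nondecreasing.

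(b) $\sum_{i\in S}\ell_{ti}(S)\le L$.

(c) For $j\in S$ and $i\ne j$,
$$\frac{1-\ell_{ti}(S\setminus j)}{1-\ell_{ti}(S)}\ge1-\ell_{ti}(S\setminus j)\,\ell_{tj}(S\setminus i).$$

*Proof:* Drop the index $t$. The determinant lemma gives
$$1-\ell_i(S)=\bigl(1+a_i^\top\Sigma(S\setminus i)^{-1}a_i\bigr)^{-1},\qquad \ell_i(S)=a_i^\top\Sigma(S\cup i)^{-1}a_i .$$
The first identity proves (a). By the second, the sum in (b) is $\operatorname{tr}(I-\eta\Sigma(S)^{-1})\le L$.

For (c), let $B=\Sigma(S\setminus\{i,j\})$, $u=B^{-1/2}a_i$ and $v=B^{-1/2}a_j$. The left side equals
$$1-\frac{\langle u,v\rangle^2}{(1+|u|^2)(1+|v|^2)},$$
and the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma III.3.** Uniformly over all designs and decoders,
$$\mathbb P(\hat{\mathcal K}=\mathcal K)\le\mathbb P\bigl(H(\mathcal K)<\lambda^3\bigr)+o(1).$$

*Proof:* Put $w=\lambda^3$, $\theta=k/(n-k)\le1$, $x=\sqrt w/\theta$, and $\bar H(S)=\sum_{i\notin S}h_i(S)$.

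Let $\mathcal B$ consist of the $k$-sets with $H(S)\ge w$ and $\bar H(S)\le x$. If $S\in\mathcal B$ and $i\in S$, then $h_i(S)=h_i(S\setminus i)$ and $\bar H(S\setminus i)\le x+1$. Grouping the pairs $(S,i)$ by $S\setminus i$ gives
$$w|\mathcal B|\le\sum_{S\in\mathcal B}\sum_{i\in S}h_i(S)\le(x+1)\binom n{k-1}.$$
Hence $\mathbb P(\mathcal K\in\mathcal B)\le(x+1)\theta/w\le2/\sqrt w$.

It remains to treat sets with $\bar H(S)>x$. Let $p_S$ be the joint density of the observations under $S$. Enlarging a covariance matrix increases the exponential factor of a centered Gaussian density. So, for $i\notin S$, we have $p_{S\cup i}\ge\sqrt{h_i(S)}\,p_S$ at every point. Iterating, and using the monotonicity of $h_i\le1$,
$$p_{S\cup U}\ge p_S\prod_{i\in U}h_i(S)\qquad\text{for all }U\subseteq[n]\setminus S .$$
Let $\pi$ be the law of a set containing each index independently with probability $k/n$, and let $\bar p=\sum_S\pi(S)p_S$. Summing over $U$,
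$$\bar p\ge\pi(S)p_S\prod_{i\notin S}\bigl(1+\theta h_i(S)\bigr)\ge\pi(S)\,p_S\,2^{\theta\bar H(S)}.$$
For $|S|=k$ we have $\binom nk\pi(S)\ge1/\sqrt{8k}$ [16, Lemma 17.5.1]. Integrating over the disjoint decision regions gives
$$\mathbb P\bigl(\hat{\mathcal K}=\mathcal K,\ \bar H(\mathcal K)>x\bigr)\le\sqrt{8k}\;2^{-\sqrt w}\to0. \qquad∎$$

### B. Random Time-Varying Measurements

**Theorem III.4.** For $\sigma=\infty$, random time-varying measurements have threshold $k\log(k/L)$. The lower bound holds for every $\sigma$.

*Proof:* Put $b=k/L\to\infty$.

*Upper bound.* Use Lemma III.1 with $\delta=o(1/T)$. If $L\le\lambda^2$, list all indices in uniformly random order in each block. Some anomaly is missed with probability at most $k(1-L/k)^T$. This tends to zero when $m\ge(1+\epsilon/2)k\log k$, and here $\log k\sim\log b$.

If $L>\lambda^2$, split $[n]$ into $b'=\lceil(1+\epsilon/4)b\rceil$ parts of nearly equal size. By the Chernoff bound for sampling without replacement, a given part contains more than $L$ anomalies with probability $e^{-\Omega(L)}$. So w.h.p. no part does. Let each block list one uniformly random part. With $T=\lceil(1+\epsilon/4)b'\log b'\rceil$, w.h.p. every part is listed.

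*Lower bound.* Let $T\le(1-\epsilon)b\log b$ and fix $\mathcal K$. For $i,j\in\mathcal K$, put $u_i=\mathbb E\ell_{ti}(\mathcal K)$ and $u_{ij}=\mathbb E[\ell_{ti}(\mathcal K)\ell_{tj}(\mathcal K)]$. Lemma III.2(b) gives $\sum_iu_i\le L$ and $\sum_ju_{ij}\le Lu_i$. Thus $V=\{i\in\mathcal K:u_i\le(1+\epsilon)/b\}$ has at least $\epsilon k/2$ members.

For $F=\sum_{i\in V}h_i(\mathcal K)$, independence of the blocks gives
$$\mathbb EF=\sum_{i\in V}(1-u_i)^T\ge L\,b^{\epsilon^2-o(1)} .$$
Since $u_{ij}\le u_j$, we have for $i,j\in V$
$$\operatorname{Cov}(h_i,h_j)=(1-u_i-u_j+u_{ij})^T-(1-u_i)^T(1-u_j)^T\le Tu_{ij}(1-u_i)^{T-1}.$$
Summing, $\operatorname{Var}F\le2L\log b\cdot\mathbb EF=o((\mathbb EF)^2)$. So w.h.p. $H(\mathcal K)\ge F\ge Lb^{\epsilon^2/2}\ge k^{\epsilon^2/2}$, and Lemma III.3 applies. ∎

### C. Deterministic Time-Varying Measurements

Suppose that, on average, $r$ anomalies precede a given index in a long list. That index is then hidden with probability about $\mathbb P(\mathrm{Poisson}(r)\ge L)$. To avoid missing any anomaly, each index must collect a total exponent $\log k$ over its lists, and any excess is wasted. This suggests the following quantity.

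**Definition III.5 (Visibility Integral).** For $r,y>0$, let
$$I_L(r)=-\log\mathbb P(\mathrm{Poisson}(r)\ge L),\qquad \kappa_L(y)=\int_0^\infty\min\{y,I_L(r)\}\,dr .$$
We abbreviate $\kappa=\kappa_L(\lambda)$.

Equivalently, $I_L(r)=-\log\mathbb P(G_L\le r)$, where $G_L$ is a sum of $L$ independent standard exponentials. Since $G_L$ has a log-concave density, $I_L$ is convex, and it decreases strictly from $\infty$ to $0$. The Chernoff bound and Stirling's bound for the term $\mathbb P(\mathrm{Poisson}(xL)=L)$ give
$$0\le I_L(xL)-L(x-1-\log x)\le1+\log L\qquad(0<x\le1).\tag{3.1}$$
The median of $G_L$ is below $L$, and $\mathbb EG_L^2\le2L^2$. Hence
$$I_L(r)\le2\,\mathbb P(G_L>r)\le4L^2/r^2\qquad(r\ge L).\tag{3.2}$$
Using (3.1) at $x=1/4$, and splitting the integral at $L$ or at $L/\sqrt y$, we obtain
$$L/8\le\kappa\le L(\lambda+4),\qquad \kappa_L(y)\le5L\sqrt y\quad(y\le1).\tag{3.3}$$
By (3.1) and (3.3), $\kappa\sim L\lambda$ whenever $L/\lambda\to\infty$.

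**Theorem III.6.** For $\sigma=\infty$, deterministic time-varying measurements have threshold
$$m^*=\frac{L\,k\log k}{\kappa_L(\log k)} .$$
The lower bound holds for every $\sigma$.

*Proof:* If $L>\lambda^2$, then $m^*\sim k$. For the upper bound, use the partition from Theorem III.4 and list each part once. For the lower bound, Lemma III.2(b) gives
$$H(\mathcal K)\ge\sum_{i\in\mathcal K}\Bigl(1-\sum_t\ell_{ti}(\mathcal K)\Bigr)\ge k-m,$$
and Lemma III.3 applies.

For the main case $L\le\lambda^2$, the upper bound is proved in Section VI and the lower bound in the Appendix. ∎

## IV. Compressed Hypothesis Testing in the Regime of Finite Variance Ratio

We now return to $L=1$ with finite $\sigma$. Let $\rho=k\sigma^2/n$, which is asymptotically the ratio of the total anomalous variance to the total normal variance.

**Theorem IV.1.** Let $L=1$, $\rho\to\infty$ and $\sigma\le n^{O(1)}$. The threshold is
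$$\max\Bigl\{c_0\,k\log k,\ \frac{k\log(n/k)}{\log\log\rho}\Bigr\},$$
where $c_0=1$ for random and $c_0=6/\pi^2$ for deterministic time-varying measurements.

In particular, if $n\le k^{O(1)}$, the noiseless thresholds hold however slowly $\rho$ grows.

*Proof:* The upper bound is proved in Section VII. The first term of the lower bound comes from Theorems III.4 and III.6, because
$$\kappa_1(\lambda)\to\int_0^\infty-\log(1-e^{-r})\,dr=\pi^2/6 .$$

For the second term, fix a design and rescale so that the normal variables have variance one. We may assume that every sensing vector has unit norm. Given $\mathcal K$, the observation $Y^t$ has a variance $V_t\ge1$, and $\mathbb EV_t\le1+\rho$. By Markov's inequality and the AM–GM inequality, w.h.p. $\prod_tV_t\le\rho^{2m}$.

Let $\alpha=1/\log\rho\le1$, and consider the density $f(y)=\frac\alpha2(1+|y|)^{-1-\alpha}$. The standard normal density satisfies $\varphi(z)(1+|z|)^2\le1$. Also $1+\sqrt V|z|\le\sqrt V(1+|z|)$ for $V\ge1$. So the $\mathcal N(0,V)$ density is at most $(2/\alpha)V^{\alpha/2}f$.

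On the event above, the joint density of the observations is therefore at most $(2e\log\rho)^m\prod_tf(y^t)$. Summing over decision regions,
$$\mathbb P(\hat{\mathcal K}=\mathcal K)\le o(1)+(2e\log\rho)^m\Big/\binom nk .$$
Since $\binom nk\ge(n/k)^k$, this proves the claim. ∎

## V. Examples

### A. Example 1: the crossover to compressed sensing

For fixed $L$, Theorem III.6 gives $m^*\sim Lk\log k/\int_0^\infty I_L$. Now let $L\to\infty$ with $\lambda/L\to c\in(0,\infty]$. Let $x_c\in[0,1)$ solve $x-1-\log x=c$. By (3.1), (3.2) and integration by parts,
$$\frac{\kappa}{L^2}\to\int_0^1\min\{c,\ x-1-\log x\}\,dx=\frac{(1-x_c)^2}2 .$$
The noiseless thresholds are therefore as follows.

| Duration of a realization | Deterministic time-varying | Random time-varying |
|---|---|---|
| $L=1$ | $(6/\pi^2)\,k\log k$ | $k\log k$ |
| $1\ll L\ll\log k$ | $2k\log k/L$ | $k\log k$ |
| $L\sim(\log k)/c$ | $2ck/(1-x_c)^2$ | $k\log k$ |
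| $\log k\ll L\ll k$ | $k$ | $k\log(k/L)$ |

At $L\sim\log k$, for instance, the deterministic threshold is about $2.8k$. In general,
$$c=\int_{x_c}^1\frac{1-u}u\,du>\frac{(1-x_c)^2}2 .$$
So $(1+o(1))k$ measurements suffice if and only if $L/\log k\to\infty$. Likewise, $O(k)$ suffice if and only if $L=\Omega(\log k)$.

### B. Example 2: non-Gaussian anomalies

Let the normal variables be zero. Lemma III.1 uses only that the anomalous distribution has no atom at zero. The upper bounds of Theorems III.4 and III.6 thus hold for every such distribution.

Now suppose that an anomalous value has the form $s_i^tZ_i^t$, with $Z_i^t$ standard normal and independent i.i.d. scales $s_i^t>0$. Generate the scales for all indices and reveal them to the decoder. This gives the Gaussian model with matrices $A^t\operatorname{diag}(s^t)$, so the lower bounds apply too. Both thresholds are therefore exact for centered Laplace, Student and Cauchy anomalies.

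### C. Example 3: comparison with pairwise exponents

Let $L=1$ and $\sigma<\infty$. Fix a set $S$ of size $k+1$ and a nonzero sensing vector. Removing $i$ from $S$ multiplies the variance of the observation by $1-z_i$, where $\sum_iz_i\le1$ and $1-z_i\ge\sigma^{-2}$. At most one $z_i$ exceeds $1/2$, so the numbers $x_i=-\log(1-z_i)$ sum to at most $2\log\sigma+2$.

The density comparison in Lemma III.3 bounds the Chernoff information between $S\setminus i$ and $S\setminus j$ by $(x_i+x_j)/2$. The inner and outer conditional Chernoff informations are at most its average over sensing vectors. Averaging also over pairs gives $E\le(2\log\sigma+2)/k$ for every design. For polynomial $\sigma$, the bound $k\log n/E$ of [1] is thus at least of order $k^2$.

## VI. Construction of Optimal Sensing Matrices

We prove the upper bound of Theorem III.6 for $L\le\lambda^2$. The task is to share out list positions so that each index collects just enough exponent. Convexity of $I_L$ allows this with almost no waste. Set $I_L(\infty)=0$.

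**Lemma VI.1.** Let $y,r_0>0$ and $D=2^J$. Suppose that $\kappa'=\kappa_L(y)-\kappa_L(y/D)-yr_0>0$. There is a random vector $(r_1,\dots,r_D)\in[r_0,\infty]^D$ such that
$$\sum_{g=1}^DI_L(r_g)\ge y\ \text{ almost surely},\qquad \mathbb P(r_g\le r)\le\frac{ry}{\kappa'D}\ \text{ for all }g\text{ and }r>0 .$$

*Proof:* We build a measure $\nu$ on tuples, using the Lebesgue measure on $[r_0,\infty)$ as the supply of entries. Each $r\ge r_0$ with $I_L(r)\ge y$ forms a tuple by itself. The image under $I_L$ of the remaining supply has a density $\phi_0$ on $(0,y)$. This density is nonincreasing because $I_L^{-1}$ is convex and decreasing.

For $j=0,\dots,J-1$, put $y_j=2^{-j}y$, and suppose that the unused supply has a nonincreasing density $\phi_j$ on $(0,y_j)$. For $x\in(y_j/2,y_j)$, form the tuple with $2^j$ copies each of $I_L^{-1}(x)$ and $I_L^{-1}(y_j-x)$. Give it measure $2^{-j}\phi_j(x)\,dx$. This exhausts $(y_j/2,y_j)$ and leaves
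$$\phi_{j+1}(x)=\phi_j(x)-\phi_j(y_j-x)\qquad(0<x<y_j/2),$$
which is again nonnegative and nonincreasing.

Every tuple has at most $D$ entries, and their values $\min\{y,I_L(r)\}$ sum to exactly $y$. The unused density $\phi_J\le\phi_0$ lives on $(0,y/D)$. So the total mass $|\nu|$ satisfies
$$y|\nu|=\int_{r_0}^\infty\min\{y,I_L(r)\}\,dr-\int_0^{y/D}x\,\phi_J(x)\,dx\ge\kappa' .$$
A tuple drawn from $\nu/|\nu|$ has on average at most $r/|\nu|$ entries in $[r_0,r]$. Pad it with $\infty$ to length $D$ and apply a uniformly random cyclic shift. ∎

*Proof of the upper bound in Theorem III.6:* Fix $\delta\in(0,1/4)$. Apply the lemma with $y=(1+\delta)\lambda$, $r_0=\lambda^{-2}$ and $D\in[\lambda^2,2\lambda^2)$. By (3.3), $\kappa'\ge(1-o(1))\kappa$. Use $D$ rounds, each of
$$b=\Bigl\lceil\frac{(1+3\delta)k\lambda}{\kappa D}\Bigr\rceil=k^{1-o(1)}$$
blocks. Then $m\sim(1+3\delta)m^*$.

Each index $i$ independently draws a vector of *ranks* $(r_{i1},\dots,r_{iD})$ from the lemma. If $r_{ig}<\infty$, it joins a uniformly random block of round $g$. Each block lists its members by increasing rank and is measured as in Lemma III.1, with failure probability $o(1/T)$. The decoder outputs all returned indices.

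Fix $\mathcal K$, and let $N_g(r)=|\{i\in\mathcal K:r_{ig}\le r\}|$. For large $k$, $\mathbb EN_g(r)\le(1-\delta)rb$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] gives
$$\mathbb P\Bigl(\sup_r|N_g(r)-\mathbb EN_g(r)|>k^{2/3}\Bigr)\le2e^{-2k^{1/3}} .$$
Since $k^{2/3}=o(r_0b)$, w.h.p. $N_g(r)\le(1-\delta/2)rb$ for all $g$ and all $r\ge r_0$. Condition on such ranks.

Let $i\in\mathcal K$ and $r_{ig}<\infty$. The number of anomalies preceding $i$ in its block of round $g$ is stochastically dominated by $\mathrm{Bin}(N_g(r_{ig}),1/b)$. This is dominated by a Poisson variable of mean $-N_g(r_{ig})\log(1-1/b)\le r_{ig}$. The rounds are conditionally independent, so $i$ is missed with probability at most
$$\exp\Bigl(-\sum_gI_L(r_{ig})\Bigr)\le k^{-1-\delta}.$$
A union bound over $\mathcal K$ finishes the proof. ∎

## VII. Efficient Algorithm for a Finite Variance Ratio

We prove the upper bound of Theorem IV.1. Noise limits the number of distinguishable weights, so many indices must share each one.

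### A. Design and decoder

Fix $\epsilon\in(0,1)$, and put $\delta=\epsilon/4$ and $\xi=\log\log\rho$. For integer constants $R,J$ chosen below, let
$$\Delta=R/J,\qquad b=\lceil k/R\rceil,\qquad q=\lfloor(\log\rho)/\xi^3\rfloor,\qquad Q=Jq,\qquad M=e^{\xi^2}.$$
Then $\log q\sim\xi$ and $M^{2Q+2}=\rho^{o(1)}$. Take $m=Db$, with $D$ a multiple of $J$, such that
$$s:=m/k\sim(1+\epsilon)\max\{c_0\log k,\ (\log n)/\xi\}.$$
Thus $D\sim Rs$. Since $\log k/\xi=o(\log k)$, this $m$ is asymptotically $1+\epsilon$ times the claimed threshold.

Every member of a measurement has a *label* $c\in[Q]$ and weight $M^{-c}$. Nonmembers have weight zero. The *class* of label $c$ is $\lceil c/q\rceil\in[J]$.

- **Random time-varying design.** Each index joins each measurement independently with probability $1/b$, and receives a uniform label.
- **Ensemble for the deterministic design.** There are $D$ rounds of $b$ measurements. In round $g$, index $i$ joins one uniformly random measurement. Its label is uniform in the class congruent to $i+g$ modulo $J$.

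In both designs the number of members of a measurement is $\mathrm{Bin}(n,1/b)$. Since $n/k\gg\log n$, w.h.p. all these numbers are at most $2Rn/k$.

After scaling, $Y^t$ is $\sum_{i\in\mathcal K}a_i^tZ_i^t$, with standard normal $Z_i^t$, plus independent Gaussian noise. The noise has the known variance $\sum_i(a_i^t)^2/(\sigma^2-1)$, which is then at most $4R/\rho\le M^{-2Q-2}$. The decoder adds noise to raise this variance to exactly $M^{-2Q-2}$. Up to an event of probability $o(1)$, we may therefore work in the model
$$Y^t=\sum_{i\in\mathcal K}a_i^tZ_i^t+M^{-Q-1}Z_0^t .\tag{7.1}$$
Given $\mathcal K$, these observations are independent of the columns of the normal variables.

> **Algorithm 1: Two-stage label matching**
>
> **Data:** The design, the observations (7.1), and a small constant $\beta>0$.
>
> **Result:** An estimate of $\mathcal K$.
>
> 1. Let $\hat c_t$ be the integer nearest to $-\log_M|Y^t|$. Say that $i$ *matches* $t$ if it is a member of $t$ with label $\hat c_t$.
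> 2. Let $\mathcal K_1$ contain the indices with at least $(1-\delta)s$ matches.
> 3. Call $t$ *open* if $\hat c_t\in[Q]$ and no index of $\mathcal K_1$ matches it.
> 4. Output $\mathcal K_1$ and all indices that match at least $\beta s$ open measurements.

The running time is linear in the number of nonzero weights, whose mean is $O(n\log n)$.

### B. Analysis

Fix $\mathcal K$ with $(1+o(1))k/J$ members in each residue class modulo $J$. This holds w.h.p.

*Reading labels.* Let $c_t$ be the least label of an anomaly in measurement $t$, or $Q+1$ if there is none. If the measurement contains $N_t$ anomalies, then, given the design, $M^{c_t}Y^t$ is centered Gaussian with variance in $[1,N_t+1]$. Hence
$$\mathbb P(\hat c_t\ne c_t)\le M^{-1/2}+(R+2)/M\le2M^{-1/2}.$$
This bound also holds conditionally on the membership and label of one given anomaly.

*Anomalies have many matches.* Say that $i\in\mathcal K$ *wins* $t$ if $\hat c_t=c_t$ and $i$ is the only anomaly in $t$ with label $c_t$. Let $W_i$ be its number of wins. Given that $i$ joins a measurement in class $j$, no other anomaly joins it in a class at most $j$ with probability $e^{-j\Delta}+o(1)$. So $i$ wins with probability at least $e^{-j\Delta}-o(1)$.

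Wins are independent across measurements in the first design, and across rounds in the second. In both,
$$\mathbb EW_i\ge s\Bigl(\sum_{j=1}^J\Delta e^{-j\Delta}-o(1)\Bigr).$$
For fixed $z\in(0,1)$, the first design satisfies $\log\mathbb Ez^{W_i}\le-(1-z)\mathbb EW_i$. In the second, each class is used exactly $D/J\sim s\Delta$ times, so
$$\log\mathbb Ez^{W_i}\le s\Bigl(\sum_{j=1}^J\Delta\log\bigl(1-(1-z)e^{-j\Delta}\bigr)+o(1)\Bigr).$$
As $R\to\infty$, $\Delta\to0$ and $z\to0$, the two displayed sums tend to $1$ and $-\pi^2/6$. Choose $R,J,z$ accordingly, and then choose $\beta$ small. The Chernoff bound and the inequality $\mathbb P(W_i<\beta s)\le z^{-\beta s}\mathbb Ez^{W_i}$ give, for a constant $c_1>0$,
$$\mathbb P\bigl(W_i<(1-\delta)s\bigr)\le e^{-c_1s},\qquad \mathbb P(W_i<\beta s)\le e^{-(1-\delta)s/c_0}=o(1/k).\tag{7.2}$$

*The first stage admits no normal variable.* Given the observations and the anomalous columns, an index $i\notin\mathcal K$ matches $v$ specified measurements with probability at most $(bq)^{-v}$. With $v=\lceil(1-\delta)s\rceil$,
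$$\mathbb P(i\in\mathcal K_1)\le\binom mv(bq)^{-v}\le\Bigl(\frac{eD}{vq}\Bigr)^v=e^{-(1-\delta+o(1))s\xi}=o(1/n).$$
So w.h.p. $\mathcal K_1\subseteq\mathcal K$. We may therefore define open measurements using $\mathcal K_1\cap\mathcal K$, which is independent of the normal columns.

*The second stage is exact.* Every win of an index in $\mathcal K\setminus\mathcal K_1$ is open. By (7.2), w.h.p. all anomalies are output.

An open measurement is either misread or contains an index of $\mathcal K\setminus\mathcal K_1$. The number of measurements joined by an index has second moment at most $2D^2$. By (7.2) and Cauchy–Schwarz, the expected number of open measurements is at most
$$2mM^{-1/2}+2kD\,e^{-c_1s/2}=:\gamma^2m .$$
Since $\xi=O(\log\log n)$, we have $s/\xi\to\infty$, and hence $\log(1/\gamma)/\xi\to\infty$. W.h.p. at most $\gamma m$ measurements are open. Given this, a normal index matches $v=\lceil\beta s\rceil$ of them with probability at most
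$$(e\gamma D/v)^v=e^{-\omega(s\xi)}=o(1/n).$$
A union bound completes the proof of Theorem IV.1. ∎

## VIII. Conclusion

We determined the leading-order number of noiseless measurements needed when each realization lasts for $L=o(k)$ measurements. The cost of redrawing vanishes exactly when $L\gg\log k$, and only if the sensing matrices are coordinated over time. For $L=1$ we also found the thresholds at any diverging, polynomially bounded signal-to-noise ratio.

Two cases remain open. For $L\ge2$ our lower bounds hold at every noise level, but the matching designs are analyzed only without noise and use weights of exponential range. For $L=1$, we have not determined the exact constant at bounded $\rho$.

## Appendix

### A. Proof of the Lower Bound in Theorem III.6

Let $L\le\lambda^2$, and fix any design with $T\le(1-\epsilon)k\lambda/\kappa$. By (3.3), $T\le8k\lambda$. By Lemma III.3, it suffices to show that $H(\mathcal K)\ge\lambda^3$ w.h.p.

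We use two standard facts about functions of independent variables [18, Theorems 2.15 and 3.1]:

- **Harris's inequality:** $\mathbb E\prod_tf_t\ge\prod_t\mathbb Ef_t$ for nonnegative nondecreasing functions $f_t$.
- **The Efron–Stein inequality:** $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on the $j$-th variable.

*Step 1: reduction to independent indices.* If $n>\lceil k\lambda^2\rceil$, generate $\mathcal K$ inside a uniformly random set of size $\lceil k\lambda^2\rceil$, and condition on that set. Since $H(\mathcal K)$ depends only on the columns in $\mathcal K$, we may assume $n\le\lceil k\lambda^2\rceil$. We still have $k\lambda=o(n)$.

Let $S$ contain each index independently with probability $p=(k-k^{2/3})/n$. Then $p\lambda\to0$ and $1/p=O(\lambda^2)$. We can couple $S$ and $\mathcal K$ so that $S\subseteq\mathcal K$ w.h.p. Since $H$ is nondecreasing, it suffices to bound $H(S)$.

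*Step 2: deterministic bounds on leverage.* Let $R=\lceil\lambda^2\rceil$. The set $S$ can be coupled to contain $R$ independent sets $S_1,\dots,S_R$, each with inclusion probability $p/R$. Put $\tau_{ti}=2\mathbb E\ell_{ti}(S_1)$. Because $\ell_{ti}(S_1)$ is independent of the event $i\in S_1$, Lemma III.2(b) gives
$$\sum_i\tau_{ti}\le\Lambda:=2LR/p=\lambda^{O(1)} .$$
By Markov's inequality and monotonicity, $\mathbb P(\ell_{ti}(S)>\tau_{ti})\le2^{-R}$. The law of $S\setminus j$ is that of $S$ conditioned on $j\notin S$. So the event
$$\mathcal G=\{\ell_{ti}(S\setminus j)\le\tau_{ti}\text{ for all }t,i,j\}$$
fails with probability at most $2Tn^22^{-R}\le n^{-4}$.

Let $V=\{i:\sum_t\tau_{ti}\le\Lambda\}$. Its complement has at most $T=o(n)$ members. Condition on $S\setminus V$. Except with probability $1/n$, the conditional probability that $\mathcal G$ fails is at most $n^{-3}$. Fix such a value of $S\setminus V$. All expectations below are conditional on it. Define
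$$F(S)=\sum_{i\in S\cap V}h_i(S)\le H(S).$$

*Step 3: the variance.* For $i,j\in V$, put $c_{ij}=\sum_t\tau_{ti}\tau_{tj}$. This symmetric nonnegative matrix has row sums at most $\Lambda^2$, and hence operator norm at most $\Lambda^2$.

On $\mathcal G$, Lemma III.2(c) gives $h_i(S\setminus j)\ge(1-c_{ij})h_i(S)$ for distinct $i,j\in S\cap V$. Thus, for $j\in S\cap V$,
$$0\le F(S)-F(S\setminus j)\le h_j(S)+\sum_{i\in S\cap V}c_{ij}h_i(S).$$
The difference is zero for $j\notin S$. On $\mathcal G$, the squares of these differences therefore sum to at most
$$(1+\Lambda^2)^2\sum_{i\in S\cap V}h_i(S)^2\le(1+\Lambda^2)^2F(S).$$
Off $\mathcal G$, they sum to at most $n^3$. The Efron–Stein inequality gives
$$\operatorname{Var}F\le\lambda^{O(1)}\,\mathbb EF+1.\tag{A.1}$$

*Step 4: comparison of a block with an ordered list.* For $i\in V$, let $g_{ti}=\mathbb E[1-\ell_{ti}(S)]$. Let $\beta_r=\mathbb P(\mathrm{Bin}(r,p)\ge L)$, which is nondecreasing in $r$. For every $U\subseteq V$, Lemma III.2(a) and (b) give
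$$p\sum_{i\in U}g_{ti}=\mathbb E\sum_{i\in U\cap S}\bigl(1-\ell_{ti}(S)\bigr)\ge\mathbb E\bigl(|U\cap S|-L\bigr)_+=p\sum_{r=0}^{|U|-1}\beta_r.\tag{A.2}$$
The last equality counts the members of $U\cap S$ that have at least $L$ predecessors in $U\cap S$.

Define $\psi(g)=-\log g$ for $g\ge1/k$, and $\psi(g)=\lambda+1-kg$ for $0\le g<1/k$. This function is differentiable, convex and decreasing, and
$$\min\{\lambda,-\log g\}\le\psi(g)\le\min\{\lambda+1,-\log g\}.$$
Fix $t$, and sort the $g_{ti}$ as $g_{(0)}\le\dots\le g_{(|V|-1)}$. By convexity,
$$\sum_{r=0}^{|V|-1}\bigl(\psi(\beta_r)-\psi(g_{(r)})\bigr)\ge\sum_{r=0}^{|V|-1}|\psi'(g_{(r)})|\,\bigl(g_{(r)}-\beta_r\bigr)\ge0 .$$
The last step is summation by parts: the weights are nonincreasing, and the partial sums of $g_{(r)}-\beta_r$ are nonnegative by (A.2).

A geometric waiting time with parameter $p$ is stochastically at most $1+G_1/p$. Hence $\beta_r\ge\mathbb P(G_L\le p(r-L))$ for $r>L$. Since $I_L$ is decreasing,
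$$\sum_{i\in V}\min\{\lambda,-\log g_{ti}\}\le(L+1)(\lambda+1)+\frac{\kappa_L(\lambda+1)}p\le(1+o(1))\frac\kappa p.\tag{A.3}$$
Here we used $\kappa_L(\lambda+1)\le(1+1/\lambda)\kappa$, together with $p\lambda\to0$ and $\kappa\ge L/8$.

*Step 5: the mean.* Let $e_i=\sum_t\min\{\lambda,-\log g_{ti}\}$. Summing (A.3) over the blocks,
$$\sum_{i\in V}e_i\le(1-\epsilon+o(1))\,n\lambda .$$
Since $|V|=(1-o(1))n$, at least $\epsilon n/3$ indices $i\in V$ have $e_i\le(1-\epsilon/2)\lambda$. For these indices no term of $e_i$ is truncated, so Harris's inequality gives
$$\mathbb Eh_i(S)\ge\prod_tg_{ti}=e^{-e_i}\ge k^{-1+\epsilon/2}.$$
Therefore $\mathbb EF=p\sum_{i\in V}\mathbb Eh_i(S)\ge(\epsilon/4)k^{\epsilon/2}$. By (A.1) and Chebyshev's inequality, w.h.p.
$$H(S)\ge F(S)\ge(\epsilon/8)k^{\epsilon/2}\ge\lambda^3 .$$
All estimates are uniform in the design and in $\eta$, which completes the proof. ∎
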